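# A Dichotomy for Weighted Responsibility in First-Order Queries without Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsibility of a tuple for a query result is determined by the cheapest change to the database after which that tuple alone decides the result. Its complexity has been classified for conjunctive queries without self-joins. We classify all first-order queries without self-joins and without equality, with arbitrary nesting of negation, union and both quantifiers. In our setting, the input specifies which tuples may be deleted or inserted and gives each a cost in unary. We prove that for every such query, responsibility is either in PTIME or NP-hard under randomized Turing reductions, and that the separating condition is decidable. For queries made of nested, connected `NOT EXISTS` blocks, the condition is syntactic, and hardness holds with unit costs under deterministic Turing reductions. Finally, deciding whether a tuple is a cause can be NP-complete in our language. Unless P = NP, however, every query with PTIME responsibility has its causes computed by a relational query.

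## 1. Introduction

Query results that depend on missing data are especially hard to explain. A supplier is listed because no order of theirs is late, or a student is not listed because some required course has no passing grade. Meliou, Gatterbauer, Moore and Suciu [18] proposed to explain answers and non-answers by their *causes*, ranked by *responsibility*, following Halpern and Pearl [13] and Chockler and Halpern [7]. They studied conjunctive queries, which cannot express either of these conditions. This paper determines the complexity of responsibility when the other connectives of the relational calculus are allowed.

**Example 1.1 (Movies).** Consider the queries

$$q_1=\exists s\,\exists d\,\big(\mathit{Studio}(s)\wedge \mathit{Employs}(s,d)\wedge\neg\exists m\,(\mathit{Directs}(d,m)\wedge\neg \mathit{Wrote}(d,m))\big),$$

$$q_2=\exists d\,\big(\mathit{Director}(d)\wedge\neg\exists m\,(\mathit{Directs}(d,m)\wedge\neg \mathit{Musical}(m))\big).$$

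The first asks whether a studio employs someone who wrote every movie they directed. The second asks whether some director made only musicals. Both are *linear* in the sense of [18]: in the order written, each variable occupies consecutive atoms. For conjunctive queries this guarantees tractability. We will see that responsibility is in PTIME for $q_1$ and NP-hard for $q_2$.

With negation, an insertion can destroy an answer just as a deletion can. We therefore allow contingencies to do both. We also allow tuples to have costs, which play the role of multiplicities in classifications under bag semantics [5, 17].

Three obstacles separate this setting from conjunctive queries.

(1) *Alternation.* In $q_2$, different directors compete for the same *Musical* tuples, and this encodes set cover. In a general formula such competition may be hidden, or may be only apparent. We test for it by splitting a variable in two. If the split changes the query, we extract a reduction from set cover. Otherwise we continue with the split query.

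(2) *Large witnesses.* A contingency must make the query true with one value of the tuple and false with the other. The algorithm of [18] meets the first requirement by enumerating witnesses, but a first-order query may have exponentially many. We show that, after all splits, guessing a constant number of domain values makes the two requirements independent.

(3) *Unions.* The remaining problems concern unions of conjunctive queries that share relations and may have self-joins. We show that each is either hard for a known reason or equivalent to a valued constraint satisfaction problem over a finite domain. Those problems have a dichotomy.

| Queries (no self-joins, no equality) | Responsibility is in PTIME if | Otherwise NP-hard with |
|---|---|---|
| Connected `NOT EXISTS` | inner blocks are fully correlated and all blocks are linear | unit costs, deterministic reductions |
| All first-order | the decidable test of Theorem 5.7 succeeds | unary costs, randomized reductions |

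*Figure 1: The two dichotomies. Endogenous tuples are chosen in the input and may be inserted or deleted.*

**Contributions and outline.** After the definitions (Sect. 2), we prove the following.

- Every query is either NP-hard or equivalent to one whose alternating quantifiers are hierarchically nested (Sect. 3).
- For the latter queries, the causes are first-order definable. In general, causality is NP-complete (Sect. 4).
- Responsibility obeys the dichotomies of Figure 1 (Sect. 5).

Related work is in Sect. 6. Proofs not given in the text are in the Appendix.

## 2. Cause and Responsibility for First-Order Queries

A *query* is a first-order sentence without equality in which each relation symbol occurs once. Atoms may contain constants and repeated variables. This covers every expression built from such atoms by natural join, projection, union and difference that uses each table once. For a non-Boolean query, we substitute the answer or non-answer of interest.

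An instance consists of a finite nonempty domain, a database $D$, a set $D^{\mathrm n}$ of *endogenous* tuples, and a positive integer cost $c(t)$ for each $t\in D^{\mathrm n}$. Costs are written in unary. An endogenous tuple may be present in $D$ or absent from it. All other tuples are *exogenous*. For $\Gamma\subseteq D^{\mathrm n}$, we write $D\oplus\Gamma$ for the symmetric difference. The domain stays fixed under such changes.

**Definition 2.1 (Cause, Responsibility).** A set $\Gamma\subseteq D^{\mathrm n}-\{t\}$ is a *contingency* for $t\in D^{\mathrm n}$ if
$$q(D\oplus\Gamma)=q(D)\quad\text{and}\quad q(D\oplus\Gamma\oplus\{t\})\ne q(D).$$
The tuple $t$ is a *cause* if it has a contingency. Its *responsibility* is $\rho_t=1/(1+\min_\Gamma c(\Gamma))$, and is $0$ if $t$ is not a cause.

For a conjunctive query with unit costs, this is the Why-So notion of [18] when $D^{\mathrm n}\subseteq D$, and the Why-No notion when $D^{\mathrm n}\cap D=\emptyset$. We write $\mathrm{RESP}(q)$ for the problem of computing $\rho_t$ with $q$ fixed. Reductions are polynomial-time Turing reductions, and are deterministic unless stated otherwise.

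**Normal form.** We write
$$q=Q_1x_1\cdots Q_nx_n\,F(g_1,\dots,g_m),$$
where $F$ uses only $\wedge$ and $\vee$, the $g_j$ are literals, and every variable occurs in some literal. From now on we call the literals *atoms*. The set of atoms containing $x$ is $\mathit{sg}(x)$.

A *fact* is an atom together with values for its variables. Since there are no self-joins, distinct facts refer to distinct tuples. Tuples that correspond to no fact can be ignored. A *state* gives each fact the value 0 or 1, and $q$ is a monotone function of the state. A fact $t$ is *pivotal* in a state $M$ if $q$ is true in $M[t\leftarrow1]$ and false in $M[t\leftarrow0]$. Thus $\Gamma$ is a contingency for $t$ exactly when the value of $t$ in $D$ equals $q(D)$ and $t$ is pivotal in $D\oplus\Gamma$.

It is convenient to give each variable $x$ its own nonempty domain $\mathit{Dom}_x$. The next lemma shows that this changes nothing, since all domains can be enlarged to a common one using exogenous facts. Call a formula *ordered* if it is built from the atoms of $q$ by $\wedge$, $\vee$ and the quantifiers $Q_jx_j$, and each quantifier has only later ones in its scope.

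**Lemma 2.2 (Padding).** *Enlarge some domains. Give a new fact the value 0 if its first variable with a new value is existential, and 1 if it is universal. Then every ordered formula keeps its truth value at old values of its free variables.*

We also use two one-sided problems.

**Definition 2.3.** Each fact is given a *price* in $\mathbb N\cup\{\infty\}$, with finite prices in unary. $\mathrm{TRUE}(q)$ asks for the least total price of the 1-facts of a state that satisfies $q$. $\mathrm{FALSE}(q)$ asks for the least total price of the 0-facts of a state that falsifies $q$.

By monotonicity, the prices 0 and $\infty$ can be used to fix facts. The *dual* of $q$ exchanges $\exists$ with $\forall$ and $\wedge$ with $\vee$, and so exchanges the two problems. For a union of conjunctive queries, the least price of deletions that falsify it is called its *resilience* [11].

**Lemma 2.4 (One-Sided Problems).** *$\mathrm{TRUE}(q)$ and $\mathrm{FALSE}(q)$ reduce to $\mathrm{RESP}(q)$. Prices in $\{0,1,\infty\}$ require only unit costs.*

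A conjunctive query is *linear* if its atoms can be ordered so that every variable occupies consecutive atoms. We need the following form of a known result [11, 17].

**Lemma 2.5 (Non-Linear Queries).** *Resilience with prices in $\{0,1,\infty\}$ is NP-hard for every non-linear conjunctive query without self-joins.*

## 3. Quantifier Alternation

The problem $\mathrm{TRUE}$ for $\forall u\,\exists x\,(G(u,x)\wedge A(x))$ contains set cover: fix $G$ to be the membership relation and put price 1 on the $A$-facts. The following definition describes where this pattern might occur.

**Definition 3.1 (Crossing, Split).** A pair of variables $(u,x)$ is a *crossing* if $u$ precedes $x$, their quantifiers differ, and $u$ occurs in some but not all atoms of $\mathit{sg}(x)$. A query with no crossing is *uncrossed*.

The *split* $q^{u,x}$ replaces $Qx$ by $Qx'Qx''$. It writes $x'$ for $x$ in the atoms that contain $u$, and $x''$ for $x$ in the others. The split is *safe* if $q$ and $q^{u,x}$ agree on all states, with $x'$ and $x''$ ranging over $\mathit{Dom}_x$.

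**Example 3.2.** The split is unsafe for $\forall u\exists x\,(G(u,x)\wedge A(x))$ and safe for $\forall u\exists x\,(G(u,x)\vee A(x))$. The connective between the two atoms does not settle the matter in general. In
$$\forall u\,\exists x\,\forall v\,\big((G(u,x)\wedge B(v))\vee(A(x)\wedge C(v))\big)$$
they are joined by $\vee$. Yet if $v$ has two values, one satisfying only $B$ and one only $C$, the query requires $G\wedge A$. This split is unsafe.

**Theorem 3.3 (Unsafe Splits).** *It is decidable whether a split is safe. If $q$ has an unsafe split, then $\mathrm{RESP}(q)$ is NP-hard with unit costs.*

Each split adds a variable and leaves the number of variable–atom incidences unchanged. Every sequence of splits therefore ends.

**Corollary 3.4.** *Given $q$, one can effectively either find an equivalent uncrossed query or establish that $\mathrm{RESP}(q)$ is NP-hard with unit costs.*

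## 4. Complexity of Causality

A *box* is a choice of subsets $B_x\subseteq\mathit{Dom}_x$, one for each variable. Its *width* is $\max_x|B_x|$. A fact is *inside* if all its values lie in the box. Any other fact is called *existential* or *universal*, according to the quantifier of its first variable whose value is outside the box.

**Lemma 4.1 (Box Lemma).** *For every uncrossed query $q$ there is a constant $K$ with the following property. If $t$ is pivotal in $M$, then $t$ is inside a box of width at most $K$ such that:*

1. *$M[t\leftarrow1]$ still satisfies $q$ after all existential facts are set to 0;*
2. *$M[t\leftarrow0]$ still falsifies $q$ after all universal facts are set to 1.*

Outside the box, each fact thus serves only one of the two requirements on a contingency. When costs are irrelevant, it can be given the value that helps that requirement.

**Theorem 4.2 (Causality FO).** *The causes of an uncrossed query are definable in first-order logic with equality, from $D$, $D^{\mathrm n}$ and the domain.*

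By Corollary 3.4, unless P = NP, this applies to every query whose responsibility is in PTIME for unit costs. For conjunctive queries, causes are always first-order definable [18]. In our language some restriction is necessary.

**Proposition 4.3.** *Deciding whether a tuple is a cause is NP-complete for $\exists x\forall y\exists z\,(R(x,y,z)\wedge S(y,z))$, even when $D^{\mathrm n}\subseteq D$.*

## 5. Complexity of Responsibility

### 5.1 Removing Alternation

The Box Lemma gives a converse to Lemma 2.4.

**Lemma 5.1 (Decoupling).** *If $q$ is uncrossed, then $\mathrm{RESP}(q)$ is solvable in PTIME with oracles for $\mathrm{TRUE}(q)$ and $\mathrm{FALSE}(q)$.*

The dual of an uncrossed query is uncrossed, so it suffices to classify $\mathrm{TRUE}(q)$.

**Lemma 5.2 (Bounded Witnesses).** *If $q$ is uncrossed, then there are computable constants $K_x$ such that $\mathrm{TRUE}(q)$ reduces to its restriction to instances with $\mathit{Dom}_x=\{1,\dots,K_x\}$ for every existential variable $x$.*

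A union of conjunctive queries is *typed* if each variable has a sort, each relation has a list of distinct sorts, and every atom has variables of the listed sorts as its arguments. Self-joins are allowed.

On the instances of Lemma 5.2, expand each existential quantifier into a finite disjunction. Divide each relation into one relation for each assignment to its existential variables. Then $\neg q$ is an existential positive sentence over the complements of these relations. Write it as a union $\Psi_q$ of conjunctive queries. This union is typed, with one sort for each universal variable of $q$. Making a fact true amounts to deleting a tuple from a complement, and so we obtain:

**Corollary 5.3.** *If $q$ is uncrossed, then $\mathrm{TRUE}(q)$ and the resilience problem of $\Psi_q$ reduce to each other.*

### 5.2 Typed Unions

Let $\Psi$ be a typed union. We take it in minimal form: every disjunct is a core, and no disjunct maps homomorphically to another. Linearity of all disjuncts is not enough for tractability.

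**Example 5.4.** The query $\exists xyz\,\big(G(x,y,z)\wedge((A(x)\wedge B(y))\vee C(z))\big)$ is a union of two linear queries. Say that two tuples conflict if one of them must be deleted. An exogenous $G$-tuple makes an $A$-tuple conflict with a $B$-tuple. An endogenous $G$-tuple whose $A$-tuple is exogenous conflicts with its $B$-tuple and with its $C$-tuple, and the same holds with $A$ and $B$ exchanged. Using fresh values, we can therefore join any two $A$-tuples by a path of five conflicts,
$$A-B-G-C-G-A.$$
Replacing each edge of a graph by such a path raises its vertex cover number by exactly two per edge. Hence resilience is NP-hard.

Suppose that all disjuncts are linear. For a disjunct $T$ with linear order $g_1,\dots,g_m$, introduce a *signal* $s_{T,i}$ for each $0<i<m$. Its sorts are those of the variables shared by $g_i$ and $g_{i+1}$. Let $s_{T,0}$ and $s_{T,m}$ denote the constants 1 and 0.

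A *labelling* gives a bit to each signal at each assignment of values to its sorts. It *violates* a tuple $R(\bar a)$ if, for some disjunct $T$ and some $R$-atom $g_i$ of $T$, we have $s_{T,i-1}=1$ and $s_{T,i}=0$ at $\bar a$. We show in Appendix E that resilience is the least price of the tuples violated by a labelling. For one disjunct without self-joins, this is the minimum cut of [18].

Let $\mathit{Sig}$ be the set of signals. Define a set $\Lambda_\Psi$ of cost functions over the finite domain $\{0,1\}^{\mathit{Sig}}$. It contains:

- for each relation $R$, the unary function $\mathrm{viol}_R$, which is 1 if the violation condition for $R$ holds and 0 otherwise;
- for each set $X$ of sorts, the binary function $\mathrm{eq}_X$, which is 0 if its arguments agree on all signals whose sorts lie in $X$, and $\infty$ otherwise.

For a finite set $\Lambda$ of $(\mathbb Q\cup\{\infty\})$-valued functions over a finite domain, $\mathrm{VCSP}(\Lambda)$ asks to minimize a given sum of functions from $\Lambda$ applied to variables. We use the following published result.

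**Theorem 5.5 (Valued CSP Dichotomy [6, 15, 16, 22]).** *$\mathrm{VCSP}(\Lambda)$ is in PTIME or NP-hard, according to an algebraic condition on $\Lambda$. The condition is decidable [14].*

**Theorem 5.6 (Typed Unions).** *Let $\Psi$ be a typed union in minimal form.*

1. *If some disjunct is non-linear, then resilience is NP-hard with prices in $\{0,1,\infty\}$.*
2. *Otherwise resilience reduces to $\mathrm{VCSP}(\Lambda_\Psi)$, and $\mathrm{VCSP}(\Lambda_\Psi)$ reduces to resilience by a randomized reduction with bounded error.*

The last reduction is the delicate one. In a database, two valuations that agree on $x$ and on $y$ also agree on the pair $(x,y)$. A VCSP instance may impose $\mathrm{eq}_{\{x\}}$ and $\mathrm{eq}_{\{y\}}$ without imposing $\mathrm{eq}_{\{x,y\}}$. We repair this by making many copies of each value and distributing the competing pairs randomly over the resulting grid.

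### 5.3 The Dichotomy

**Theorem 5.7 (Responsibility Dichotomy).** *Let $q$ be a first-order query without self-joins and without equality. Apply the following effective test.*

1. *Split crossings until an uncrossed query $q'$ is reached. Fail if a split is unsafe.*
2. *Compute the minimal typed unions for $q'$ and for its dual. Fail if a disjunct is non-linear.*
3. *Fail if $\Lambda_\Psi$ is on the hard side of Theorem 5.5 for either union $\Psi$.*

*If the test succeeds, then $\mathrm{RESP}(q)$, with unary costs, is in PTIME. If it fails, then $\mathrm{RESP}(q)$ is NP-hard under randomized reductions, and so is not in PTIME unless NP = RP. If it fails in step 1 or 2, hardness holds with unit costs and deterministic reductions.*

*Proof.* Failure in step 1 is covered by Theorem 3.3. Otherwise $q'$ is equivalent to $q$. By Lemma 2.4 and Corollary 5.3, both resilience problems reduce to $\mathrm{RESP}(q)$, and these reductions keep the prices. Theorems 5.5 and 5.6 then give hardness if step 2 or 3 fails. If the test succeeds, the same theorems put both resilience problems in PTIME. Corollary 5.3 and Lemma 5.1 put $\mathrm{RESP}(q)$ in PTIME. ∎

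### 5.4 An Explicit Criterion for NOT EXISTS

A *block* is a formula $\exists\bar x\,(L_1\wedge\dots\wedge L_r)$ in which each conjunct is a literal or a negated block. We call $\bar x$ its *own* variables. A block is *connected* if every conjunct has an own variable of the block free in it, and the conjuncts form a connected graph under sharing of own variables. A *connected `NOT EXISTS` query* is a query that is a block and whose inner blocks are all connected.

A block is *fully correlated* if each of its free variables occurs in every one of its atoms, at any depth. It is *linear* if its conjuncts can be ordered so that each own variable is free in consecutive conjuncts.

**Theorem 5.8 (NOT EXISTS Dichotomy).** *Let $q$ be a connected `NOT EXISTS` query. If every inner block is fully correlated and every block is linear, then $\mathrm{RESP}(q)$ is in PTIME. Otherwise it is NP-hard with unit costs, under deterministic reductions.*

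**Example 5.9 (Movies, continued).** Both blocks of $q_1$ are linear, and $d$ occurs in both atoms of the inner block. Thus $q_1$ is in PTIME. In $q_2$, the atom $\mathit{Musical}(m)$ lacks $d$, so $q_2$ is NP-hard.

## 6. Related Work

**Conjunctive queries.** Meliou et al. [18] introduced query responsibility, linear queries and the flow algorithm. Freire et al. [11] introduced resilience and triads, and corrected the dichotomy of [18]. Their classification concerns unit costs with whole relations declared endogenous or exogenous. That model has additional tractable queries, and our theorem does not replace their result. Makhija and Gatterbauer [17] showed that under bag semantics the tractable conjunctive queries without self-joins are exactly the linear ones. This is the frontier that we extend.

**Resilience and valued constraints.** Bodirsky, Semanišinová and Lutz [5] connected resilience to valued CSPs and classified unions of incidence-acyclic queries under bag semantics. The idea of classifying by a valued CSP comes from their work. Our linear disjuncts may join on several variables at once and need not be incidence-acyclic, which is why Theorem 5.6 needs its random construction. That construction is in the spirit of Feder and Vardi's randomized reduction from CSP to MMSNP [8]. Other classifications cover certain binary queries with self-joins [12], digraph queries [4] and some regular path queries [2]. Part 1 of Theorem 5.6 uses the self-join variation argument of [4, 12].

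**Negation.** Fink and Olteanu [10] proved a dichotomy for probabilistic evaluation of non-repeating relational algebra queries with negation. Reshef et al. [19] and Bienvenu et al. [3] study Shapley-style scores for conjunctive queries with negated atoms. Thapa and Staab [20] study causes and responsibility for stratified Datalog and prove hardness for fixed nonrecursive programs. We know of no earlier query-by-query classification of responsibility under nested negation.

## 7. Conclusions

For first-order queries without self-joins or equality, weighted responsibility has a decidable dichotomy. Quantifier alternation either encodes set cover or can be eliminated by a polynomial-time reduction.

The last step of the general hardness proof uses costs and randomness, and we have not removed either. We also leave open the classification of causality, and the classifications of responsibility when only deletions or only insertions are allowed. Our algorithms apply to both of those models, but our hardness proofs may use both kinds of change.

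# Appendix

## A. Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathit{sg}(x)$ | atoms containing $x$ |
| $\varphi_k$ | the subformula $Q_{k+1}x_{k+1}\cdots Q_nx_nF$ |
| $C(x)$ | atoms reachable from $\mathit{sg}(x)$ by repeatedly sharing variables that do not precede $x$ |
| $E(x)$ | variables that precede $x$ and occur in $C(x)$ |
| $U(x)$ | variables that precede $x$, have the opposite quantifier, and share an atom with $x$ |
| $[N]$ | $\{1,\dots,N\}$ |

## B. Basic Reductions

**Proof (Lemma 2.2).** We use induction on the formula. Atoms and connectives are immediate. Consider $\exists x\,\chi$ at old values of its free variables, and give $x$ a new value. No variable preceding $x$ is quantified in $\chi$. Hence every atom containing $x$ has $x$ as its first variable with a new value, and evaluates to 0. The other atoms do not depend on $x$. By monotonicity, the new value is no better than any old value. The induction hypothesis applies to the old values. The universal case is dual. ∎

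**Proof (Lemma 2.4).** Consider $\mathrm{TRUE}(q)$. Let $D$ be the state whose 1-facts are those of price 0. Make the facts of finite positive price endogenous, with their prices as costs. If $q$ holds in $D$, the optimum is 0. Otherwise we claim that it equals
$$\min_t\big(c(t)+\min\{c(\Gamma):\Gamma\text{ is a contingency for }t\}\big).$$
A contingency together with its tuple makes $q$ true. Conversely, if $S$ is a cheapest set of endogenous facts that makes $q$ true, then $S-\{t\}$ is a contingency for every $t\in S$. The argument for $\mathrm{FALSE}(q)$ is dual. ∎

**Proof (Lemma 2.5).** We follow the construction of [11]. By Tucker's theorem [21], a non-linear query has atoms $g_1,g_2,g_3$ such that any two are joined by a path of atoms and shared variables that uses no variable of the third. We reduce from deleting the fewest edges that destroy all triangles of a tripartite graph, which is NP-hard [11, 18].

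For a variable $y$, let $\lambda(y)=\{i\in[3]: y\text{ does not occur in }g_i\}$. Each triangle $(v_1,v_2,v_3)$ defines the valuation $y\mapsto(v_i)_{i\in\lambda(y)}$. The database consists of the images of all atoms under these valuations. Tuples of $g_1,g_2,g_3$ have price 1, and the others have price $\infty$.

No variable of $g_1$ records $v_1$. The first variables on the paths from $g_1$ to $g_2$ and to $g_3$ record $v_3$ and $v_2$, respectively. Thus the $g_1$-tuples correspond to the edges $v_2v_3$ that lie in triangles, and similarly for $g_2$ and $g_3$.

Every variable on the path from $g_1$ to $g_2$ records a vertex of part 3. Each tuple comes from one triangle, so in any match this vertex is constant along the path. The same holds for the other two paths. Hence the three edges of any match form a triangle. Every triangle gives a match, so the optima are equal. ∎

## C. Unsafe Splits

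**Proof (Theorem 3.3).** By duality, assume that $u$ is universal and $x$ is existential. Then $q$ implies $q^{u,x}$.

*Decidability.* We must decide whether $q^{u,x}\wedge\neg q$ has a finite model. Give each variable its own sort, with $x'$ and $x''$ of the same sort as $x$. Skolemize the two conjuncts separately and add one constant of each sort. Every Skolem function takes arguments of sorts strictly earlier than its result. The Herbrand universe is therefore finite and computable, and the sentence is satisfiable exactly when it has a model on that universe. This is the usual argument for stratified sorts [1].

*A critical column.* Let $M$ satisfy $q^{u,x}$ but not $q$. The *column* of a value of $x$ is the vector of values of all facts in which $x$ takes that value. Write it as $(a,b)$, where $a$ covers the atoms containing $u$ and $b$ covers the other atoms of $\mathit{sg}(x)$.

Keep the other domains, and all facts not involving $x$, as in $M$. For a nonempty set $S$ of columns, let $q(S)$ be the truth value of $q$ when $x$ ranges over $S$. Since $x$ is existential, $q(S)\le q(S')$ whenever each column of $S$ is coordinatewise below some column of $S'$.

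Let $S_0$ be the set of columns of $M$. Choose a maximal set $S\supseteq S_0$ with $q(S)=0$. It is closed downwards, and adding any column to it makes $q$ true.

Since $M$ satisfies $q^{u,x}$, the query $q$ is true when $x$ ranges over all columns that combine the first part of one column of $S_0$ with the second part of another. Some such column $(a^*,b^*)$ is therefore not in $S$. Both $(a^*,0)$ and $(0,b^*)$ are in $S$.

Take a minimal column $(a,b)\le(a^*,b^*)$ outside $S$. Then $a\neq0$ and $b\ne0$. Choose a 1-position $i$ of $a$ and a 1-position $j$ of $b$. Let $a^-$ and $b^-$ be obtained by setting these positions to 0. With $S^+=S\cup\{(a,b)\}$, we have
$$(a^-,b)\in S,\qquad(a,b^-)\in S,\qquad q(S)=0,\qquad q(S^+)=1.$$
Let $d$ be the value of $u$ at position $i$.

*The reduction.* Take a set cover instance with a nonempty universe and sets $\Sigma_1,\dots,\Sigma_s$. Let $x$ range over $S$ and over new values $c_1,\dots,c_s$, each with column $(a,b)$. Replace $d$ by one copy $d_e$ for each element $e$, copying all facts that involve $d$. Then make two changes.

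- The copy of position $i$ at $(d_e,c_k)$ is 1 exactly when $e\in\Sigma_k$.
- Position $j$ of $c_k$ has price 1. Setting it to 1 means choosing $\Sigma_k$.

Position $j$ does not involve $u$, so it is a single fact for each $k$. All facts other than these $s$ priced facts are fixed.

Let $\chi$ be the part of $q$ after $\forall u$, and fix any values for the variables before $u$. At a given value of $u$, the formula $\chi$ reads only the positions that have this value or do not involve $u$.

At a value other than the copies $d_e$, it does not read position $i$. The new columns are then dominated by $(a^-,b)\in S$. So $\chi$ has the same value as under $S$, and the same as under $S^+$.

At $d_e$, the column of $c_k$ reads as $(a,b)$ if $\Sigma_k$ is chosen and contains $e$. Otherwise it reads as a column of $S$. So $\chi$ at $d_e$ has the value that $\chi$ has at $d$ under $S^+$ if $e$ is covered, and under $S$ if it is not.

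Since $u$ is universal, $\forall u\,\chi$ has its value under $S^+$ if every element is covered, and its value under $S$ otherwise. This holds for all values of the earlier variables. Hence $q$ is true exactly when the chosen sets form a cover. Thus $\mathrm{TRUE}(q)$ is NP-hard with prices in $\{0,1,\infty\}$, and Lemma 2.4 applies. ∎

## D. Uncrossed Queries

Throughout this section $q$ is uncrossed. Thus $u\in U(x)$ implies $\mathit{sg}(x)\subseteq\mathit{sg}(u)$.

**Lemma D.1 (Structure).** *Let $z\in E(x)$. If $z$ and $x$ have opposite quantifiers, then $z\in U(x)$ and $z$ occurs in every atom of $C(x)$. If they have the same quantifier, then $U(z)\subseteq U(x)$.*

*Proof.* Let $g\in C(x)$. Take a shortest sequence $x=y_0,\dots,y_r$ of variables not preceding $x$ such that consecutive variables share an atom and $y_r$ occurs in $g$. Suppose two consecutive variables have opposite quantifiers. Then every atom of the one later in the prefix also contains the other. The later one is not $y_0$, and it can be omitted from the sequence, a contradiction. Hence all $y_i$ have the quantifier of $x$.

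Let $u$ precede $x$ and have the opposite quantifier. Each $\mathit{sg}(y_i)$ is contained in $\mathit{sg}(u)$ or disjoint from it. Consecutive sets intersect, so the same alternative holds for all $i$. Thus $u$ occurs in $g$ exactly when $u\in U(x)$. This proves the first claim.

For the second, let $u\in U(z)$. Then $u$ occurs in every atom containing $z$, so $u\in E(x)$. The first claim gives $u\in U(x)$. ∎

The next lemma is a decomposition in the style of Feferman and Vaught [9].

**Lemma D.2 (Types).** *Let $x=x_k$. One can compute an expression of $\varphi_k$ as a positive Boolean combination of ordered formulas $\psi_1,\dots,\psi_r$ over the atoms of $C(x)$ and ordered formulas over the other atoms. These formulas quantify only variables after $x$, and the free variables of each $\psi_i$ lie in $E(x)\cup\{x\}$.*

*Proof.* Each variable after $x$ occurs only inside $C(x)$ or only outside it. Start with $F$ and process these variables from last to first. For an existential variable, write the current combination in disjunctive normal form. In each term, apply the quantifier to the conjunction of the formulas on that variable's side. For a universal variable, use conjunctive normal form in the same way. ∎

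Given values for $E(x)$, the *type* of a value of $x$ is the vector of truth values of $\psi_1,\dots,\psi_r$. The other formulas do not contain $x$. So values of the same type give $\varphi_k$ the same truth value.

**Proof (Lemma 4.1).** Define the sets $B_x$ in prefix order. Include the value of $x$ in $t$, if there is one. For each assignment to $E(x)$ from the sets already defined, include one value of each realized type. Types are taken in $M[t\leftarrow1]$ if $x$ is existential, and in $M[t\leftarrow0]$ if $x$ is universal. The resulting width is bounded in terms of $q$ alone.

View evaluation as a game in which two players choose the variables in order. The existential player has a winning strategy in $M[t\leftarrow1]$. By Lemma D.2, she can win while choosing $x$ in $B_x$ whenever all values of $E(x)$ lie in the box.

We claim that if she chooses $x$ outside the box, then some variable of $U(x)$ has a value outside the box. Indeed, some $z\in E(x)$ has such a value. If $z$ is universal, then $z\in U(x)$ by Lemma D.1. If $z$ is existential, induction gives such a variable in $U(z)\subseteq U(x)$.

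Every atom containing $x$ contains all of $U(x)$, and these variables precede $x$. Hence no play of this strategy instantiates an atom to an existential fact. The strategy therefore still wins when those facts are set to 0. This proves part 1, and part 2 is dual. ∎

**Proof (Theorem 4.2).** By Lemma 4.1 and monotonicity, an endogenous fact $t$ is a cause exactly when its value in $D$ equals $q(D)$ and the following holds. There are a box of width at most $K$ with $t$ inside, and a setting of the endogenous inside facts, such that $t$ is pivotal once the endogenous universal facts are set to 1 and the endogenous existential facts to 0.

The box can be described by $nK$ existentially quantified values. The settings of the inside facts form a finite disjunction. For each setting, the resulting state is first-order definable, and we substitute its definition into $q$. ∎

**Proof (Lemma 5.1).** If the value of $t$ in $D$ differs from $q(D)$, return 0. Otherwise enumerate all boxes of width at most $K$ with $t$ inside, and all settings of the endogenous inside facts other than $t$. There are polynomially many choices. For each, compute:

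1. the cheapest permitted change of universal facts that makes $q$ true when $t=1$ and all existential facts are 0;
2. the cheapest permitted change of existential facts that makes $q$ false when $t=0$ and all universal facts are 1.

By monotonicity, the first only needs to raise facts and the second only needs to lower them. They are therefore instances of $\mathrm{TRUE}(q)$ and $\mathrm{FALSE}(q)$. Add their costs to the cost of the inside setting.

The three changes concern disjoint sets of facts. By monotonicity their union makes $t$ pivotal, so every finite total is the cost of a contingency. Conversely, apply Lemma 4.1 to the state produced by an optimal contingency. For that box and inside setting, its universal and existential parts are feasible for problems 1 and 2. The least total is thus the optimum. ∎

**Proof (Lemma 5.2).** We choose the constants in prefix order. Let $\Pi_k$ be $\mathrm{TRUE}(q)$ restricted to instances with $\mathit{Dom}_z=[K_z]$ for all existential $z$ among $x_1,\dots,x_k$. We reduce $\Pi_{k-1}$ to $\Pi_k$. There is nothing to do if $x=x_k$ is universal, so let it be existential.

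*Cells and profiles.* By Lemma D.1, every atom of $C(x)$ contains $U(x)$. The facts of these atoms are thus partitioned into *cells*, one for each assignment to $U(x)$. The variables in $Z=E(x)-U(x)$ are existential and already have fixed domains.

The *profile* of a cell in a state lists the truth values of the formulas
$$\exists x\bigwedge_{i\in I}\psi_i\qquad(I\subseteq[r])$$
at all assignments to $Z$. It has $L=2^r\prod_{z\in Z}K_z$ bits and depends only on that cell. We use three properties.

- By Lemma D.2, the truth value of $q$ is a monotone function of the profiles and the facts outside $C(x)$.
- A cell keeps its profile when $x$ is restricted to a suitable nonempty set of at most $L$ values, namely one witness for each true bit.
- A cell keeps its profile when its values of $x$ are renamed, and when its domains for $x$ and the later variables of $C(x)$ are padded as in Lemma 2.2. These variables occur only in $C(x)$, so this can be done separately in each cell.

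*Contexts.* A *context* is a state, with the domains prescribed by $\Pi_{k-1}$, in which one cell is marked. It *accepts* a profile if $q$ is true when that profile is used for the marked cell. There are at most $2^{2^L}$ sets of accepted profiles. Fix one representative context for each set that occurs. These representatives depend only on $q$ and are built into the reduction. By the properties above, we may assume that they have $\mathit{Dom}_x=[L]$. Put $K_x=L\cdot2^{2^L}$.

*The reduction.* Take an instance of $\Pi_{k-1}$. Consider each cell $\gamma$, each representative $\Theta$, and each nonempty set $S$ of at most $L$ values of $x$. Compute the cheapest setting of $\gamma$, with $x$ restricted to $S$, whose profile $\Theta$ accepts. This is one call to $\Pi_k$: put the restricted cell, with its prices, in the marked position of $\Theta$, fix all other facts, and pad the cells to common domains with $\mathit{Dom}_x=[K_x]$.

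Let $S(\gamma,\Theta)$ be a best set, and let $S(\gamma)=\bigcup_\Theta S(\gamma,\Theta)$. Then $|S(\gamma)|\le K_x$. Restrict each cell $\gamma$ to $S(\gamma)$, rename these values into $[K_x]$, and pad. The result is an instance of $\Pi_k$.

*Correctness.* A solution of the new instance extends to the old one by giving the omitted facts the value 0. This keeps the price and cannot decrease a profile.

Conversely, take an optimal solution of the old instance and process its cells one at a time. The current state with $\gamma$ marked accepts the same profiles as some representative $\Theta$. The current setting of $\gamma$, restricted to its witnesses, was a candidate in the computation for $(\gamma,\Theta)$. Replace it by the best setting on $S(\gamma,\Theta)$, extended by zeros. The query stays true and the price does not increase.

At the end, each cell $\gamma$ has only 0-facts at values of $x$ outside $S(\gamma)$. By monotonicity, dropping those values changes no profile. We obtain a solution of the new instance of no greater price. ∎

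## E. Typed Unions

**Proof (Theorem 5.6, part 1).** Let $T$ be a non-linear disjunct. Let $T^\circ$ be obtained by giving each atom its own relation symbol. Given a database for $T^\circ$, replace each tuple $(a_1,\dots,a_r)$ of the atom $R(y_1,\dots,y_r)$ by
$$R((y_1,a_1),\dots,(y_r,a_r)),$$
with the same price. This is a bijection on tuples, and the new database maps homomorphically to $T$.

By minimality, no other disjunct has a match in the new database. A match of $T$, followed by the map to $T$, is an automorphism because $T$ is a core. Composing the match with the inverse automorphism gives a match of $T^\circ$ on the same tuples. Conversely, every match of $T^\circ$ is a match of $T$. The two resilience values are equal, and Lemma 2.5 applies. ∎

**Lemma E.1 (Signals).** *If all disjuncts are linear, resilience equals the least total price of the tuples violated by a labelling.*

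*Proof.* Fix a labelling. Along a match of $T$, consecutive tuples see the same value of the signal between them. These values start at 1 and end at 0, so some tuple of the match is violated. Deleting all violated tuples therefore falsifies $\Psi$.

Conversely, take a set of deletions that falsifies $\Psi$. Set $s_{T,i}(\bar b)=1$ if there are surviving tuples for $g_1,\dots,g_i$ such that consecutive ones agree on their shared variables and the last has values $\bar b$ on the sorts of $s_{T,i}$. By construction, no surviving tuple is violated at a position $i<m$. A violation at position $m$ would give such a sequence for all of $T$. By linearity, that sequence would be a match. Hence only deleted tuples are violated. ∎

For the randomized reduction we use a normal form for VCSP instances. A *system* consists of a finite set $V$, a list of terms $\mathrm{viol}_R(v)$ with $v\in V$, and an equivalence relation $\equiv_Y$ on $V$ for each set $Y$ of sorts. We require that $\equiv_\emptyset$ has one class, and that $\equiv_{Y'}$ refines $\equiv_Y$ whenever $Y\subseteq Y'$.

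A solution gives one bit to each pair consisting of a signal, say with sort set $Y$, and a class of $\equiv_Y$. This gives every $v$ a value in $\{0,1\}^{\mathit{Sig}}$, and the cost is the sum of the terms. A set $X$ of sorts is *separated* if $v\equiv_Xv'$ whenever $v\equiv_{\{x\}}v'$ for all $x\in X$. Sets with at most one sort are always separated.

**Lemma E.2 (Separation).** *Given a system $I$, a set $X$ of $k\ge2$ sorts and an integer $\lambda\ge1$ in unary, one can construct in randomized polynomial time a system $I'$ and a rational $\mu$ such that:*

1. *$X$ is separated in $I'$, as is every set that is separated in $I$;*
2. *with probability at least $1-2e^{-\lambda}$, we have $|\mu\cdot\mathrm{opt}(I')-\mathrm{opt}(I)|\le1/3$.*

*Proof.* Let $P_1,\dots,P_L$ be the classes of $\equiv_X$. Let $W\ge1$ bound the number of terms, and put
$$b=|\mathit{Sig}|\,|V|,\qquad N=5L^2W^2(b+\lambda),\qquad\mu=L/N^k.$$
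For each point $p$ of the grid $[N]^X$, choose $h(p)\in[L]$ uniformly and independently. The elements of $I'$ are the pairs $(v,p)$ with $v\in P_{h(p)}$, and $(v,p)$ carries the same terms as $v$. Define
$$(v,p)\equiv'_Y(v',p')\iff v\equiv_Yv'\ \text{ and }\ p|_{X\cap Y}=p'|_{X\cap Y}.$$

If two elements are equivalent at every sort of $X$, then $p=p'$. Both $v$ and $v'$ then lie in $P_{h(p)}$, so $X$ is separated. Preservation of other separated sets is immediate from the definition. This proves part 1.

Call a signal *inner* if its sorts include all of $X$, and *outer* otherwise. In $I$, each bit of an inner signal is used within one class $P_\ell$. For a setting $a$ of the outer bits of $I$, let $f_\ell(a)\in[0,W]$ be the least cost of the terms on $P_\ell$ over all settings of its inner bits. Then
$$\mathrm{opt}(I)=\min_a\sum_{\ell=1}^Lf_\ell(a).$$

An outer bit of $I'$ is indexed by a signal with sort set $Y$, a class of $\equiv_Y$, and a point of $[N]^{X\cap Y}$. Since $|X\cap Y|\le k-1$, there are at most $bN^{k-1}$ such indices. This index set does not depend on $h$, although some indices may be unused in $I'$. A setting $\alpha$ of all these indices induces, at each grid point $p$, an outer setting $\alpha_p$ of $I$. Each inner bit of $I'$ is used at a single grid point. Therefore
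$$\mathrm{opt}(I')=\min_\alpha\sum_pf_{h(p)}(\alpha_p).$$

For fixed $\alpha$, this sum consists of $N^k$ independent random variables in $[0,W]$. Its mean is
$$\frac1L\sum_p\sum_\ell f_\ell(\alpha_p)\ \ge\ \frac{N^k}{L}\,\mathrm{opt}(I).$$
Equality holds when $\alpha$ repeats one optimal outer setting at all grid points. By Hoeffding's inequality and a union bound, the probability that the sum for some $\alpha$ differs from its mean by more than $N^k/(3L)$ is at most
$$2^{bN^{k-1}}\cdot2\exp\!\Big(-\frac{2N^k}{9L^2W^2}\Big)\ \le\ 2^{bN^{k-1}}\cdot 2e^{-(b+\lambda)N^{k-1}}\ \le\ 2e^{-\lambda}.$$
Outside this event, taking the minimum over $\alpha$ gives part 2. ∎

**Proof (Theorem 5.6, part 2).** *From resilience to the VCSP.* Create one variable for each assignment of values to all sorts. Between any two variables impose $\mathrm{eq}_X$, where $X$ is the set of sorts on which the assignments agree. The solutions of finite cost are exactly the labellings. For a tuple $R(\bar a)$ of price $w$, put $w$ copies of $\mathrm{viol}_R$ on one assignment that extends $\bar a$. Replace the price $\infty$ by one plus the sum of all finite prices. Lemma E.1 gives correctness.

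*From the VCSP to resilience.* Given an instance, let $\equiv_Y$ be the equivalence relation generated by all its constraints $\mathrm{eq}_X$ with $X\supseteq Y$. Different classes of $\equiv_\emptyset$ share no constraint, so we solve them separately. Each class is a system with the same optimum as the corresponding part of the instance.

Apply Lemma E.2 once for each set of at least two sorts. The number of applications depends only on $\Psi$, so the final system has polynomial size. Choose $\lambda$ so that the total failure probability, over all applications and all classes, is below $1/3$. All optima are integers. We can therefore recover the original optimum from the final one by successive scaling and rounding.

In the final system every set of sorts is separated. Take the classes of $\equiv_{\{x\}}$ as the values of sort $x$. Each $v$ then defines an assignment $\theta_v$, and $\theta_v$ and $\theta_{v'}$ agree on $Y$ exactly when $v\equiv_Yv'$. Hence the solutions of the system are exactly the restrictions of labellings. Give $R(\bar a)$ a price equal to the number of terms $\mathrm{viol}_R(v)$ such that $\theta_v$ extends $\bar a$. By Lemma E.1, the resilience of this database is the optimum of the system. ∎

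## F. Other Proofs

**Proof (Proposition 4.3).** Membership in NP is clear. Take a CNF formula with variables $1,\dots,n$. Let $x$ range over $0$ and the clauses, $y$ over $0,\dots,n$, and $z$ over $\{0,1\}$. All $S$-tuples are present, and all except $S(0,1)$ are endogenous. Let $t=S(0,0)$.

The relation $R$ is exogenous. It contains $(0,0,0)$ and all $(0,y,z)$ with $y\ge1$. For each clause $C$, it contains $(C,0,1)$ and those $(C,y,z)$ with $y\ge1$ for which setting $y$ to $z$ does not satisfy $C$.

The query is true, with witness $x=0$. Only this witness depends on $t$. Thus $t$ is pivotal exactly when every $y\ge1$ keeps some value in $S$ and, for every clause, some $y\ge1$ keeps only values that satisfy it. Such a state exists exactly when the formula is satisfiable. ∎

**Proof (Theorem 5.8).** Put $q$ in normal form with the variables of each block before those of its sub-blocks.

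*Tractability.* Suppose $u$ precedes $x$, has the opposite quantifier, and shares an atom with $x$. Then $u$ is free in the block that owns $x$. By full correlation, it occurs in all atoms containing $x$. So $q$ is uncrossed, and by Lemma 5.1 it suffices to solve $\mathrm{TRUE}(q)$ and $\mathrm{FALSE}(q)$.

By full correlation, different assignments to the free variables of a block use disjoint sets of facts. Different conjuncts use different relations. We can therefore compute, bottom-up, the cost of giving each instantiated block the required truth value. To make a block true, enumerate the values of its own variables and add the costs of making its conjuncts true. To make it false, regard each instantiated conjunct as a tuple whose price is the cost of making it false. This is resilience for a linear query without self-joins, which is a minimum cut by Lemma E.1.

*Hardness.* Each atom occurs once in $F$, so we can restrict $q$ to any nonempty set of its atoms. To do so, fix each maximal subformula without selected atoms to 1 if it lies under $\wedge$, and to 0 if it lies under $\vee$. We can also remove any variable by giving it a one-element domain. By Lemma 2.4, it suffices to find a restriction for which $\mathrm{TRUE}$ or $\mathrm{FALSE}$ is NP-hard with prices in $\{0,1,\infty\}$.

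Suppose some block is not fully correlated, and take an innermost such block $\beta$. Every conjunct of $\beta$ has all its free variables in all its atoms. Let $u$ be a free variable of $\beta$ that is missing from some atom of $\beta$. If possible, choose $u$ with quantifier opposite to that of the own variables of $\beta$. By connectivity, there are two conjuncts that share an own variable $x$ and of which exactly one contains $u$. Choose an atom $G$ from that conjunct and an atom $A$ from the other.

If $u$ and $x$ have opposite quantifiers, restrict to $G,A,u,x$. This gives $\forall u\exists x\,(G(u,x)\wedge A(x))$ or its dual, which encodes set cover.

Otherwise $u$ is bound at least two levels above $\beta$. The parent of $\beta$ is then an inner block, and hence is connected. One of its own variables $v$ is therefore free in $\beta$. Its quantifier is opposite to that of $x$, so by the choice of $u$ it occurs in both $G$ and $A$. Restricting to $G,A,u,v,x$ gives, up to duality,
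$$\exists u\,\forall v\,\exists x\,(G(u,v,x)\wedge A(v,x)).$$
Let $\mathit{Dom}_x=\{1,2\}$, and fix all facts $G(u,v,2)$ and $A(v,1)$ to 1. What remains is $\exists u\forall v\,(G(u,v,1)\vee A(v,2))$, the dual of the set cover query.

Finally, suppose all inner blocks are fully correlated but some block is non-linear. Keep one atom from each of its conjuncts, and keep only its own variables. The result is a non-linear conjunctive query without self-joins, or its dual. Lemma 2.5 applies. ∎
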